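\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}

\begin{document}

\title{Identification over Permutation Channels:\\ Sharp Strong Converse Asymptotics via Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider identification over the $q$-ary uniform permutation channel, with $q$ fixed, stochastic encoders and deterministic decoders. Let $\lambda_n^*$ be the least sum of the type I and type II error probabilities for $2^{R_nn^{q-1}}$ messages at blocklength $n$. Sarkar and Dey showed that $\lambda_n^*\to0$ if $R_n\to0$, and that $\lambda_n^*\to1$ if $R_n\to\infty$. We show that for every constant $R_n=R>0$, all limit points of $1-\lambda_n^*$ lie between $\frac1{8\pi}4^{-(q-1)!R}$ and $4^{-(q-1)!R}$. The strong converse therefore holds if and only if $R_n\to\infty$. When $R_n\to\infty$ and $R_n=o(n^{1-1/q})$, we prove the asymptotic equality
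\[
1-\lambda_n^*=(1+o(1))\,\pi^{-1}\Delta_N^{2/N}\,4^{-(q-1)!R_n},
\]
where $N$ is the number of types and $\Delta_N$ is the optimal sphere packing density in $\bbR^N$. We also find the leading term of the logarithm of the optimal message size when the error sum approaches $1$ exponentially fast. Finally, for every fixed pair of positive error probabilities with sum below $1$, and large $n$, we determine this logarithm to within an absolute constant times $N$. The answer is not symmetric in the two errors.
\end{abstract}

\section{Introduction}

A uniform permutation channel takes a vector of $n$ symbols from an alphabet of size $q$ and delivers them in a uniformly random order. The receiver learns the type of the vector and nothing else. The channel can thus carry $N=\binom{n+q-1}{q-1}\sim n^{q-1}/(q-1)!$ messages without error, one for each type.

In the identification problem of J\'aJ\'a~\cite{jaja} and Ahlswede and Dueck~\cite{ad}, the receiver has one message in mind and only decides whether that message was sent. Stochastic encoding then allows exponentially more messages than transmission does. For discrete memoryless channels, the doubly exponential growth rate equals the Shannon capacity, and a strong converse holds~\cite{ad,hv}. For the permutation channel, Sarkar and Dey proved the following.

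\begin{proposition}[{\cite[Theorem 1]{sd}}]\label{prop:sd}
Fix $q\ge2$, and consider identification codes with $2^{R_nn^{q-1}}$ messages. If $R_n\to0$, both error probabilities can tend to $0$. If $R_n$ is a positive constant, they cannot both decay as a power of $n$. If $R_n\to\infty$, the limit inferior of their sum is at least $1$.
\end{proposition}

This locates the scale $n^{q-1}$, but not the error probability at that scale. It leaves open whether the error sum already tends to $1$ at some finite value of $R_n$, as it does above the capacity of a memoryless channel. It also does not determine how fast the optimal error sum tends to $1$ when $R_n\to\infty$.

We answer both questions. Call one minus the error sum the \emph{margin} of a code. For each constant $R$, we show that the best margin is asymptotically $4^{-(q-1)!R}$ up to a factor of $8\pi$, so there is no finite threshold. For $R_n\to\infty$ with $R_n=o(n^{1-1/q})$, our achievability and converse bounds on the margin agree up to a factor $1+o(1)$. The leading constant is $\pi^{-1}\Delta_N^{2/N}$, where $\Delta_N$ is the optimal sphere packing density in dimension $N$ (Theorem~\ref{thm:main}).

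We next allow the margin to vanish at any speed (Theorem~\ref{thm:size}). The sizes of the type classes then matter, and for exponentially small margins the logarithm of the optimal message size is of order $n^q$, with an explicit coefficient. We also study fixed, separate constraints on the two errors (Theorem~\ref{thm:pair}).

The closest work apart from~\cite{sd} is in communication complexity. An identification code for a noiseless channel with $N$ letters is a one-way private-coin protocol for equality. For $M$ messages and errors $\epsilon\in[M^{-1/2},1/4]$, Alon's rank bound~\cite{alon} gives $N=\Omega(\log M/(\epsilon^2\log(1/\epsilon)))$, and $N=O(\log M/\epsilon^2)$ suffices~\cite{lmw}. Alon's bound already implies that vanishing errors require $R_n\to0$, so we do not claim that fact as new. For small $R$ these two bounds are stronger than ours, and we do not close the logarithmic gap between them. Noisy permutation channels are studied in~\cite{makur,tp} for transmission and in~\cite{sd2} for identification. We treat only the noiseless channel.

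Several ideas below have geometric origins. A square-root dependence on the accuracy in each dimension is classical in the approximation of convex bodies by polytopes~\cite{dudley,bi}, and it holds there with a factor only exponential in the dimension~\cite{nnr}. Adding a point to its dual vector to obtain Euclidean separation is the device of Minty~\cite{minty} and of Bronshtein and Ivanov~\cite{bi}. Our sharp converse uses a nonlinear version of it, suggested by the calibration argument of Kim, McCann and Warren~\cite{kmw}. Our converse at constant $R$ uses a rank inequality whose exponent, for Gram matrices, is that of Rankin's bound~\cite{rankin}. Our codes use a level-set selection as in Behrend~\cite{behrend}.

Sec.~\ref{sec:problem} gives the setup and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:construction} describes a general code construction, and Sec.~\ref{sec:separated} proves bounds on well separated sets. The three theorems are proved in Sections~\ref{sec:pf1}, \ref{sec:pf2} and \ref{sec:pf3}, and Sec.~\ref{sec:conclusion} concludes.

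\section{Problem Statement}\label{sec:problem}

The alphabet size $q\ge2$ is fixed, and $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. Let $\cT_1,\dots,\cT_N$ be the type classes of $[q]^n$, and let $m_k=|\cT_k|$. Exactly $q$ classes are singletons, and all the others have $m_k\ge n$. Hence
\begin{align}\label{eq:N}
N=\frac{n^{q-1}}{(q-1)!}\bigl(1+O(1/n)\bigr),\qquad \sum_{k=1}^N\frac1{m_k}\le q+\frac Nn=o(N).
\end{align}
When the input of the permutation channel $\Pi_n^q$ lies in $\cT_k$, its output is uniform on $\cT_k$.

\subsection{Identification codes}

\begin{definition}
An $(n,M,\lambda_1,\lambda_2)$ identification (ID) code consists of input distributions $Q_i$ on $[q]^n$ and sets $\cD_i\subseteq[q]^n$, for $i\in[M]$, with the following property. Under the input $Q_i$, the output of $\Pi_n^q$ misses $\cD_i$ with probability at most $\lambda_1$, and for each $j\ne i$ it lies in $\cD_j$ with probability at most $\lambda_2$. The code has \emph{margin} $\delta$ if this holds for some $\lambda_1,\lambda_2$ with $\lambda_1+\lambda_2\le1-\delta$.
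\end{definition}

Let $\lambda^*(n,M)$ be the least value of $\lambda_1+\lambda_2$ for $M$ messages. Let $M^*(n,\delta)$ be the largest number of messages at margin $\delta$, and $M^*(n,\lambda_1,\lambda_2)$ the largest number at given error bounds.

\subsection{ID codes as pairs of vectors}

As in~\cite[Lemma 1]{sd}, we describe a message $(Q,\cD)$ by two vectors $p,g\in\bbR^N$, where
\[
p_k=Q(\cT_k),\qquad g_k=|\cT_k\setminus\cD|/m_k .
\]
Thus $g_k$ is the probability of rejection when type $k$ is sent. Call $g\in[0,1]^N$ \emph{admissible} if each $g_k$ is a multiple of $1/m_k$. Every probability vector $p$ and every admissible $g$ arise from some $(Q,\cD)$. The error constraints say that, for any two distinct messages $(p,g)$ and $(p',g')$,
\begin{align}\label{eq:errors}
\ip pg\le\lambda_1,\qquad \ip{p'}{g}\ge1-\lambda_2 .
\end{align}
Using these in both orders, we see that a code with margin $\delta$ satisfies
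\begin{align}\label{eq:mono}
\ip{p-p'}{g'-g}\ge2\delta .
\end{align}

We need two facts on the class sizes, which are proved in the Appendix.

\begin{lemma}\label{lem:sizes}
\begin{enumerate}[(a)]
\item For fixed $B>1$, the number of $k$ with $\tau/B\le m_k\le B\tau$ is $O(N/\sqrt n)$, uniformly in $\tau>0$.
\item If $1\le\tau<2^{n/q}$, at most $q(1+\log_2\tau)^{q-1}$ classes have $m_k\le\tau$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:results}

Let $\Delta_d$ be the supremum of the densities of packings of equal balls in $\bbR^d$, and put $\Delta_0=1$. Recall that $2^{-d}\le\Delta_d\le1$.

\begin{theorem}[Optimal error probability over $\Pi_n^q$]\label{thm:main}
Fix $q\ge2$. Let $M_n=\lceil2^{R_nn^{q-1}}\rceil$ and $\lambda_n^*=\lambda^*(n,M_n)$.
\begin{enumerate}[(i)]
\item Achievability: If $R_n=R>0$ is constant, then
\[
\liminf_{n\to\infty}\,(1-\lambda_n^*)\ge\frac1{8\pi}\,4^{-(q-1)!R}.
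\]
\item Converse: For all $n\ge1$, every $(n,M,\lambda_1,\lambda_2)$ ID code with $\lambda_1+\lambda_2<1$ satisfies
\begin{align}\label{eq:converse}
\sqrt{\ln M}\le\sqrt{1+\frac N2\ln\frac{1-\lambda_1}{1-\lambda_1-\lambda_2}}+\sqrt{\ln N}.
\end{align}
In particular, if $R_n=R>0$ is constant, then $\limsup_{n\to\infty}(1-\lambda_n^*)\le4^{-(q-1)!R}$.
\item Sharp Strong Converse: If $R_n\to\infty$ and $R_n=o(n^{1-1/q})$, then
\begin{align}\label{eq:sharp}
1-\lambda_n^*=(1+o(1))\,\frac{\Delta_N^{2/N}}{\pi}\,4^{-(q-1)!R_n}.
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Sec.~\ref{sec:pf1}, and its outline is as follows. The codes of~\cite{sd} accept or reject whole type classes, which limits them to $2^N$ messages. Our decoders reject a fraction $g_k$ of class $k$, and our encoders send class $k$ with probability proportional to $\ln(1/g_k)$. The margin is then governed by the Euclidean distances between the vectors $\sqrt g$. For part (ii), we maximize a R\'enyi entropy functional over distributions on the messages, and compare its second-order optimality condition with the rank of the matrix of acceptance probabilities. Part (iii) is deduced from Theorem~\ref{thm:size} below.

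\begin{remark}
Since $\lambda^*(n,M)$ is nondecreasing in $M$, parts (i) and (ii) show that $\lambda_n^*\to1$ if and only if $R_n\to\infty$. So the hypothesis of the strong converse in Proposition~\ref{prop:sd} cannot be weakened.
\end{remark}

\begin{remark}
The asymptotic value of $\Delta_N^{1/N}$ is not known. The Kabatiansky--Levenshtein bound $\Delta_N\le2^{-(0.599-o(1))N}$~\cite{kl} and the bound $\Delta_N\ge2^{-N}$ place the constant in \eqref{eq:sharp} between $0.079$ and $0.139$ for large $n$. Better packing bounds, such as the recent one in~\cite{zub}, transfer directly. In the other direction, by \eqref{eq:sharp}, any bound on this constant is a bound on $\Delta_N^{1/N}$.
\end{remark}

We now let the margin tend to $0$ at an arbitrary speed.

\begin{theorem}[Optimal message size at vanishing margin]\label{thm:size}
Fix $q\ge2$, and let $\delta=\delta_n>0$ tend to $0$. Put $\tau=(\pi\delta)^{-1/2}$, let $K$ be the number of classes with $m_k>\tau$, and define
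\[
E(n,\delta)=\sum_{k=1}^N\ln\min\{m_k,\tau\}+\ln\Delta_K .
\]
\begin{enumerate}[(i)]
\item Achievability: $\ln M^*(n,\delta)\ge E(n,\delta)-2\ln(1/\delta)-o(N)$.
\item Converse: $\ln M^*(n,\delta)\le E(n,\delta)+o(N)$.
\end{enumerate}
In particular, $\ln M^*(n,\delta)=E(n,\delta)+o(N)$ if also $\ln(1/\delta)=o(N)$.
\end{theorem}

The proof is in Sec.~\ref{sec:pf2}. The converse splits a code into groups and maps each group to a sphere packing in a small box. The achievability places dense packings in small boxes and assembles them into a code.

\begin{corollary}\label{cor:exp}
Fix $q\ge2$. Let $P$ be uniformly distributed on the simplex of distributions on $[q]$, and let $H$ be the entropy in nats. For every $s>0$,
\[
\lim_{n\to\infty}\frac{\ln M^*(n,e^{-2sn})}{n^q}=\frac{\mathbb E\min\{H(P),s\}}{(q-1)!}.
\]
The largest $M$ with $\lambda^*(n,M)<1$ satisfies $\ln M\sim n^q\,\mathbb E H(P)/(q-1)!$.
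\end{corollary}

Our last result constrains the two errors separately.

\begin{theorem}[Separate error constraints]\label{thm:pair}
There is an absolute constant $C$ with the following property. Fix $q\ge2$ and $\lambda_1,\lambda_2>0$ with $\delta:=1-\lambda_1-\lambda_2>0$, and let
\[
\Psi=1+\sqrt{\lambda_2}\;\frac{\ln(1+1/\lambda_1)}{\ln\bigl(1+\sqrt{\delta/\lambda_1}\bigr)}.
\]
Then $\bigl|\frac1N\ln M^*(n,\lambda_1,\lambda_2)-\ln\Psi\bigr|\le C$ for all sufficiently large $n$.
\end{theorem}

\begin{remark}
Let $\epsilon>0$ be small. For $(\lambda_1,\lambda_2)=(\epsilon,1-2\epsilon)$ and large $n$, the quantity $\frac1N\ln M^*$ is within an absolute constant of $\ln\ln(1/\epsilon)$. With the two errors interchanged, it is bounded by an absolute constant.
\end{remark}

\section{Construction Of ID Codes}\label{sec:construction}

In this section we turn a well separated family of decoders into an ID code. Let $\phi_1,\dots,\phi_N:[0,1]\to[0,1]$ be concave and nondecreasing, and put $\phi(g)=\sum_k\phi_k(g_k)$. The associated Bregman divergence is
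\[
D_\phi(g,g')=\phi(g')+\ip{\nabla\phi(g')}{g-g'}-\phi(g).
\]
It is a sum of nonnegative terms, one for each coordinate.

\begin{lemma}\label{lem:bregman}
Let $X,\eta>0$ and $0<\delta<1$. Let $\cG$ be a set of admissible vectors such that $\|\nabla\phi(g)\|_1\le X$ for all $g\in\cG$, and $D_\phi(g,g')\ge(1+2\eta)\delta X$ for all distinct $g,g'\in\cG$. Then
\[
M^*(n,\delta)\ge|\cG|\Bigl(1+\frac N{\eta\delta X}\Bigr)^{-1}\Bigl(1+\frac1{\eta\delta}\Bigr)^{-1}.
\]
\end{lemma}

\begin{IEEEproof}
The values of $\phi$ lie in $[0,N]$. Bin them into intervals of length $\eta\delta X$, and let $\cG_1\subseteq\cG$ be the largest bin. If $|\cG_1|\le1$, the claim is trivial. Otherwise, for distinct $g,g'\in\cG_1$,
\[
\ip{\nabla\phi(g')}{g-g'}=D_\phi(g,g')+\phi(g)-\phi(g')\ge(1+\eta)\delta X .
\]
The gradients are therefore nonzero, and they are nonnegative. Pair each $g\in\cG_1$ with the encoder $p(g)=\nabla\phi(g)/\|\nabla\phi(g)\|_1$. Then
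\[
\ip{p(g')}{g}\ge\ip{p(g')}{g'}+(1+\eta)\delta .
\]
Now bin the numbers $\ip{p(g)}g\in[0,1]$ into intervals of length $\eta\delta$, and keep the largest bin. If $\lambda_1$ is the largest number in it, then $\ip{p(g')}g\ge\lambda_1+\delta$ for any two distinct members. By \eqref{eq:errors}, this bin is a code with margin $\delta$.
\end{IEEEproof}

Our main choice of $\phi_k$ is $\psi(u)=u-u\ln u$. It has $\psi'(u)=\ln(1/u)$ and $D_\psi(u,v)=u\ln(u/v)-u+v$. For $u,v\in(0,1]$,
\begin{align}
D_\psi(u,v)&\ge(\sqrt u-\sqrt v)^2,\label{eq:hell}\\
D_\psi(u,v)&\ge\frac{(u-v)^2}{2\max\{u,v\}}\ge\frac{2\min\{u,v\}}{\max\{u,v\}}(\sqrt u-\sqrt v)^2.\label{eq:local}
\end{align}
Here \eqref{eq:hell} follows from $\ln\sqrt{v/u}\le\sqrt{v/u}-1$. For \eqref{eq:local}, use Taylor's theorem with $\psi''(u)=-1/u$, and then $(\sqrt u+\sqrt v)^2\ge4\min\{u,v\}$.

\section{Well Separated Sets}\label{sec:separated}

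\subsection{Packings in a box}

A set is \emph{$\rho$-separated} if its points are at Euclidean distance at least $\rho$ from each other. Let $V_d(\rho)$ be the volume of a ball of radius $\rho$ in $\bbR^d$. By Stirling's formula, there is an absolute constant $c_0>0$ such that
\begin{align}\label{eq:ball}
\frac{c_0}{\sqrt d}\Bigl(\frac{2\pi e\rho^2}d\Bigr)^{d/2}\le V_d(\rho)\le\Bigl(\frac{2\pi e\rho^2}d\Bigr)^{d/2}\qquad(d\ge1).
\end{align}
For $\beta>0$, let $\zeta(\beta)=\sqrt\beta+\ln\sum_{j\in\bbZ}e^{-j^2/\sqrt\beta}$. Then $\zeta(\beta)\to0$ as $\beta\to0$, and
\begin{align}\label{eq:zeta}
\bigl|\{v\in\bbZ^d:\|v\|^2\le\beta d\}\bigr|\le\sum_{v\in\bbZ^d}e^{(\beta d-\|v\|^2)/\sqrt\beta}=e^{\zeta(\beta)d}.
\end{align}

The sides of our boxes may be much shorter than the separation distance. Part (b) below controls the resulting boundary effect.

\begin{lemma}\label{lem:box}
Let $A$ be the largest size of a $\rho$-separated set in a box in $\bbR^d$ with sides $s_1,\dots,s_d$, where $d\ge1$.
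\begin{enumerate}[(a)]
\item $A\ge\Delta_d\prod_ks_k\big/V_d(\rho/2)$.
\item For any $\gamma>0$, with $\beta=\rho^2/(\gamma^2d)$, we have $A\le e^{\zeta(\beta)d}\Delta_d\prod_k(s_k+\gamma)\big/V_d(\rho/2)$.
\item For every $j\ge0$, $|\ln\Delta_{j+1}-\ln\Delta_j|\le1+\ln(j+1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Take a periodic packing of balls of radius $\rho/2$ with density arbitrarily close to $\Delta_d$, and average the number of centres in the box over all translates.

(b) Choose a maximal set $U\subseteq\bbZ^d$ whose pairwise distances exceed $\rho/\gamma$. Every integer point is within $\rho/\gamma$ of $U$. By \eqref{eq:zeta}, $U$ has lower density at least $e^{-\zeta(\beta)d}$ in $\bbZ^d$. Translate an optimal set in the box by each of the vectors $((s_k+\gamma)v_k)_k$, $v\in U$. Points in the translates indexed by $v$ and $v'$ differ in coordinate $k$ by at least $\gamma|v_k-v_k'|$. So the union is $\rho$-separated. The balls of radius $\rho/2$ around it have density at least $AV_d(\rho/2)e^{-\zeta(\beta)d}/\prod_k(s_k+\gamma)$, and this cannot exceed $\Delta_d$.

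(c) Since $\Delta_0=\Delta_1=1$, let $j\ge1$. Comparing the ball with a double cone and a cylinder gives $2V_j(1)/(j+1)\le V_{j+1}(1)\le2V_j(1)$. Stacking copies of a unit ball packing of $\bbR^j$ at spacing $2$ then gives $\Delta_{j+1}\ge\Delta_j/(j+1)$. For the other direction, apply (a) with $\rho=2$ to $[0,s]^j\times[0,2/\sqrt{j+1}]$, and drop the last coordinate. The resulting set is $2\sqrt{j/(j+1)}$-separated. Letting $s\to\infty$ gives
\[
\Delta_j\ge\Delta_{j+1}\frac{2V_j(1)}{\sqrt{j+1}\,V_{j+1}(1)}\Bigl(\frac j{j+1}\Bigr)^{j/2}\ge\frac{\Delta_{j+1}}{\sqrt{e(j+1)}} .
\]
The two bounds imply (c).
\end{IEEEproof}

\subsection{Matrices of low rank}

\begin{proposition}\label{prop:rank}
Let $N\ge2$ and $0<\theta\le1$. Let $A$ be a real $M\times M$ matrix of rank at most $N$, not necessarily symmetric, with $A_{ii}=1$ and $0\le A_{ij}\le1-\theta$ for $i\ne j$. Then
\[
\sqrt{\ln M}\le\sqrt{1+\tfrac N2\ln(1/\theta)}+\sqrt{\ln N}.
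\]
\end{proposition}

\begin{IEEEproof}
We may assume that $M\ge N$. Let $S=(A+A^{\mathsf T})/2$. For a probability vector $\mu$ on $[M]$, put $G(\mu)=1-\mu^{\mathsf T}S\mu$. The hypotheses give
\begin{align}\label{eq:G}
\theta(1-\|\mu\|^2)\le G(\mu)\le1 .
\end{align}
Fix $s>0$, put $\alpha=1+s$, and fix $t>\alpha N/2$. Let $\mu$ maximize
\[
F(\mu)=-\frac1s\ln\sum_i\mu_i^\alpha-t\ln G(\mu)
\]
on the compact set where $G(\mu)\ge\theta(1-1/N)$. By \eqref{eq:G}, the uniform distribution belongs to this set, and so $F(\mu)\ge\ln M$.

We claim that $G(\mu)=\theta(1-1/N)$. Suppose that $G:=G(\mu)$ is larger. Then $\mu$ is a local maximum of $F$ among the distributions with the same support. Below, $i$ runs over that support. Put $w_i=\mu_i^s/\sum_j\mu_j^\alpha$, so that $\sum_i\mu_iw_i=1$. For real numbers $\ell_i$, let $\bar\ell_i=\ell_i-\sum_j\mu_j\ell_j$ and
\[
v=\sum_i\mu_i\ell_i(e_i-\mu)=(\mu_i\bar\ell_i)_i ,
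\]
where the $e_i$ are the standard basis vectors. The first and second derivatives of $F$ at $\mu$ in the direction $v$ give
\begin{align}
0&=-\frac\alpha s\sum_i\mu_iw_i\bar\ell_i+\frac{2t}Gv^{\mathsf T}S\mu,\label{eq:first}\\
0&\ge-\alpha\sum_i\mu_iw_i\bar\ell_i^{\,2}+\frac{\alpha^2}s\Bigl(\sum_i\mu_iw_i\bar\ell_i\Bigr)^2+\frac{2t}Gv^{\mathsf T}Sv+\frac{4t}{G^2}(v^{\mathsf T}S\mu)^2.\label{eq:second}
\end{align}
Since \eqref{eq:first} holds for all $\ell$, we have $2((S\mu)_i-\mu^{\mathsf T}S\mu)=\kappa G(w_i-1)$, where $\kappa=\alpha/(st)$. With $S_{ii}=1$, this yields
\begin{align}\label{eq:diag}
(e_i-\mu)^{\mathsf T}S(e_i-\mu)=G(1+\kappa-\kappa w_i).
\end{align}
As $\alpha/s\ge1$, the first two terms of \eqref{eq:second} add up to at least $-\alpha$ times the variance of $\bar\ell$ under the weights $\mu_iw_i$. That variance is at most $\sum_i\mu_iw_i\ell_i^2$. Hence
\begin{align}\label{eq:eig}
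v^{\mathsf T}Sv\le\frac{\alpha G}{2t}\sum_i\mu_iw_i\ell_i^2 .
\end{align}

Regard $v^{\mathsf T}Sv=v^{\mathsf T}Av$ as a quadratic form in the variables $y_i=\sqrt{\mu_iw_i}\,\ell_i$. It vanishes on the subspace where $Av=0$, which has codimension at most $N$. So it has at most $N$ positive eigenvalues. By \eqref{eq:eig}, its trace is at most $N\alpha G/(2t)<G$. But by \eqref{eq:diag} its trace is
\[
G\Bigl((1+\kappa)\sum_i\frac{\mu_i}{w_i}-\kappa\Bigr)\ge G,
\]
because $\sum_i\mu_i/w_i\ge1/\sum_i\mu_iw_i=1$ by Jensen's inequality. This contradiction proves the claim.

The claim and \eqref{eq:G} give $\max_i\mu_i\ge\|\mu\|^2\ge1/N$. Therefore
\[
\ln M\le F(\mu)\le\frac\alpha s\ln N+t\ln\frac1{\theta(1-1/N)} .
\]
Let $t\downarrow\alpha N/2$, and use $-\frac N2\ln(1-1/N)\le1$. We obtain
\[
\ln M\le\Bigl(1+\frac1s\Bigr)\ln N+(1+s)\Bigl(1+\frac N2\ln\frac1\theta\Bigr).
\]
Minimizing over $s>0$ finishes the proof.
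\end{IEEEproof}

\section{Proof Of Theorem~\ref{thm:main}}\label{sec:pf1}

Put $r_n=(q-1)!R_n$. In all three parts $r_n=o(n)$, so \eqref{eq:N} gives
\begin{align}\label{eq:Mn}
\ln M_n=Nr_n\ln2+o(N).
\end{align}

\subsection{Proof of Theorem~\ref{thm:main}(i) (achievability)}\label{sec:ach}

Fix $0<\delta<1/(8\pi)$ and $\eta>0$. Let $T=\{t\in(0,1]^N:-2\sum_k\ln t_k\le N\}$. The substitution $t_k=e^{-x_k/2}$ shows that
\[
\operatorname{vol}(T)\ge2^{-N}e^{-N/2}\frac{N^N}{N!}=(\sqrt e/2)^Ne^{-o(N)}.
\]
Take a maximal $\rho$-separated subset of $T$, with $\rho=(1+2\eta)\sqrt{\delta N}$. By maximality and \eqref{eq:ball}, its size is at least
\[
\operatorname{vol}(T)/V_N(\rho)\ge\bigl(8\pi\delta(1+2\eta)^2\bigr)^{-N/2}e^{-o(N)}.
\]
For each point $t$ in it, define $g$ by rounding $t_k^2$ up to a multiple of $1/m_k$. Then $\|\sqrt g-t\|^2\le\sum_k1/m_k=o(N)$. So for large $n$, the vectors $\sqrt g$ are $(1+\eta)\sqrt{\delta N}$-separated.

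Take $\phi_k=\psi$ for all $k$. Then $\|\nabla\phi(g)\|_1\le-2\sum_k\ln t_k\le N$, and \eqref{eq:hell} gives $D_\phi(g,g')\ge(1+2\eta)\delta N$. Apply Lemma~\ref{lem:bregman} with $X=N$, and let $\eta\to0$ after $n\to\infty$. This gives
\begin{align}\label{eq:ach}
\liminf_{n\to\infty}\frac1N\ln M^*(n,\delta)\ge\frac12\ln\frac1{8\pi\delta}.
\end{align}
If $\delta<4^{-(q-1)!R}/(8\pi)$, then \eqref{eq:Mn} and \eqref{eq:ach} show that $M^*(n,\delta)\ge M_n$ for large $n$. This proves part (i).

For later use, note that $g_k=1$ on the singleton classes. The encoders of these codes therefore give those classes probability $0$.

\subsection{Proof of Theorem~\ref{thm:main}(ii) (converse)}

Let the messages be $(p^{(i)},g^{(i)})$, let $\mathbf 1$ be the all-ones vector, and define
\[
A_{ij}=\frac{\ip{p^{(i)}}{\mathbf 1-g^{(j)}}}{\ip{p^{(j)}}{\mathbf 1-g^{(j)}}}.
\]
This matrix has rank at most $N$ and unit diagonal. By \eqref{eq:errors}, its other entries lie in $[0,\lambda_2/(1-\lambda_1)]$. Proposition~\ref{prop:rank} with $\theta=(1-\lambda_1-\lambda_2)/(1-\lambda_1)$ gives \eqref{eq:converse}.

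In particular, $\ln M^*(n,\delta)\le\frac N2\ln(1/\delta)+o(N)$ for fixed $\delta$. If $\delta>4^{-(q-1)!R}$, then \eqref{eq:Mn} shows that $M^*(n,\delta)<M_n$ for large $n$. This proves part (ii).

\begin{remark}
The channel enters this proof only through the rank of $A$. So \eqref{eq:converse} also holds for stochastic decoders, and for coding over any number $l$ of blocks without feedback, with $N^l$ in place of $N$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(iii) (sharp strong converse)}

We use Theorem~\ref{thm:size}, whose proof does not depend on this section. Fix $c>0$, and set $\delta=c\,\pi^{-1}\Delta_N^{2/N}4^{-r_n}$. Then $\delta\to0$, $\ln(1/\delta)=O(r_n)=o(N)$, and
\[
\ln\tau=r_n\ln2-\frac1N\ln\Delta_N-\frac12\ln c=r_n\ln2+O(1).
\]
Lemma~\ref{lem:sizes}(b) gives $N-K=O(r_n^{q-1})$. By Lemma~\ref{lem:box}(c) and $r_n=o(n^{1-1/q})$,
\[
|E(n,\delta)-N\ln\tau-\ln\Delta_N|\le(N-K)(\ln\tau+1+\ln N)=O(r_n^q+r_n^{q-1}\ln n)=o(N).
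\]
Theorem~\ref{thm:size} and \eqref{eq:Mn} now give
\[
\ln M^*(n,\delta)=\ln M_n-\frac N2\ln c+o(N).
\]
Thus, for large $n$, the margin $\delta$ is attainable with $M_n$ messages if $c<1$, and it is not attainable if $c>1$. This proves \eqref{eq:sharp}.

\section{Proof Of Theorem~\ref{thm:size}}\label{sec:pf2}

In both parts we fix $\eta\le1/10$ with $1/\eta$ a positive integer, let $n\to\infty$, and finally let $\eta\to0$. We write $\omega(\eta)$ for any nonnegative quantity that depends only on $\eta$ and tends to $0$ with $\eta$.

\subsection{Proof of Theorem~\ref{thm:size}(i) (achievability)}

Let $B=\eta^{-2}$, $\cL=\{k:m_k>B\tau\}$, $\cS=[N]\setminus\cL$ and $d=|\cL|$. We will apply Lemma~\ref{lem:bregman} with
\[
X=d+2\eta N,\qquad\phi_k=\psi\quad(k\in\cL),\qquad\phi_k(u)=\eta(u-u^2/2)\quad(k\in\cS).
\]

{\bf Step 1 (cells):} For $k\in\cS$, let $h_k=\lceil Bm_k/\tau\rceil/m_k$, so that $h_k\ge B/\tau$. A \emph{label} is a vector $a\in\bbZ^N$ with $\eta^{-1}<a_k\le\eta^{-2}$ for $k\in\cL$, and $0\le a_k\le1/h_k$ for $k\in\cS$. Put $u_k=\eta^2a_k$ for $k\in\cL$. The \emph{cell} of $a$ is the set of $g$ with
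\[
g_k\in[u_k-(1-\eta)\eta^2,\,u_k]\quad(k\in\cL),\qquad g_k=a_kh_k\quad(k\in\cS).
\]
Every $g$ in the cell satisfies
\begin{align}\label{eq:cell}
\eta\le g_k\le u_k\le(1+\eta)g_k\qquad(k\in\cL).
\end{align}
For $k\in\cS$ there are at least $1/h_k$ choices of $a_k$. We have $1/h_k=m_k$ if $m_k\le\tau/B$, and $1/h_k\ge\tau/(2B)$ otherwise. The second case occurs for only $o(N)$ indices in $\cS$, by Lemma~\ref{lem:sizes}(a). So the number of labels is at least
\[
\Bigl(\frac{1-\eta}{\eta^2}\Bigr)^de^{-o(N)}\prod_{k\in\cS}\min\{m_k,\tau\}.
\]

{\bf Step 2 (selecting cells):} For a uniformly random label, the variables $\ln(1/u_k)$, $k\in\cL$, are independent and lie in $[0,\ln(1/\eta)]$. Their common mean $\nu$ satisfies
\[
1-\omega(\eta)\le\frac1{1-\eta}\int_{\eta+\eta^2}^1\ln\frac1u\,du\le\nu\le\frac1{1-\eta}\int_\eta^1\ln\frac1u\,du\le1 .
\]
By Chebyshev's inequality, for large $n$ at least half of the labels satisfy
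\begin{align}\label{eq:typical}
\Bigl|\sum_{k\in\cL}\ln(1/u_k)-\nu d\Bigr|\le\eta N .
\end{align}
Among these, select a maximal family with $\|a-a'\|^2>\eta N$ for distinct members. By \eqref{eq:zeta}, the number of selected labels is at least
\begin{align}\label{eq:labels}
\eta^{-2d}e^{-\omega(\eta)N-o(N)}\prod_{k\in\cS}\min\{m_k,\tau\}.
\end{align}
By \eqref{eq:cell} and \eqref{eq:typical}, every $g$ in a selected cell has
\[
\|\nabla\phi(g)\|_1\le\sum_{k\in\cL}\bigl(\ln(1/u_k)+\eta\bigr)+\eta|\cS|\le X .
\]

{\bf Step 3 (different cells):} Let $g,g'$ lie in the cells of distinct selected labels $a,a'$. For $k\in\cL$ we have $|g_k-g'_k|\ge\eta^3|a_k-a'_k|$. By \eqref{eq:local}, this coordinate contributes at least $\frac12\eta^6(a_k-a'_k)^2$ to $D_\phi(g,g')$. A coordinate $k\in\cS$ contributes $\frac\eta2h_k^2(a_k-a'_k)^2$, and $h_k^2\ge\pi\delta\eta^{-4}$. Since $\delta\to0$, both contributions are at least $\eta^{-3}\delta(a_k-a'_k)^2$ for large $n$. Hence
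\[
D_\phi(g,g')\ge\eta^{-2}\delta N\ge(1+2\eta)\delta X .
\]

{\bf Step 4 (within a cell):} Suppose that $d\ge1$. In the coordinates $t_k=\sqrt{g_k}$, $k\in\cL$, a selected cell is a box with sides at least $(1-\eta)\eta^2/(2\sqrt{u_k})$. By \eqref{eq:typical}, its volume is at least $(\eta^2\sqrt e/2)^de^{-\omega(\eta)N}$. Let $\rho=(1+4\eta)\sqrt{\delta X/2}$. By \eqref{eq:ball},
\[
V_d(\rho/2)\le(1+4\eta)^d\Bigl(\frac Xd\Bigr)^{d/2}\Bigl(\frac{\sqrt e}{2\tau}\Bigr)^d\le e^{5\eta N}\Bigl(\frac{\sqrt e}{2\tau}\Bigr)^d .
\]
So Lemma~\ref{lem:box}(a) provides a $\rho$-separated set in the box, of size at least
\begin{align}\label{eq:percell}
\Delta_d(\eta^2\tau)^de^{-\omega(\eta)N}.
\end{align}

To make its points admissible, move each $g_k$, $k\in\cL$, by at most $1/m_k$ to a multiple of $1/m_k$ in the same interval. This is possible for large $n$, because $1/m_k<1/(B\tau)\to0$. By \eqref{eq:cell}, $t_k$ changes by at most $1/(2\sqrt\eta B\tau)\le\eta\sqrt{\delta/2}$. Since $d\le X$, the new points are $(1+2\eta)\sqrt{\delta X/2}$-separated. By \eqref{eq:local} and \eqref{eq:cell}, any two of them satisfy
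\[
D_\phi(g,g')\ge\frac2{1+\eta}\|t-t'\|^2\ge(1+2\eta)\delta X .
\]
If $d=0$, the cell is a single admissible point, and the count \eqref{eq:percell} remains valid.

{\bf Final argument:} Let $\cG$ consist of these points from all the selected cells. It meets the hypotheses of Lemma~\ref{lem:bregman}. Multiplying \eqref{eq:labels} and \eqref{eq:percell} gives
\[
\ln|\cG|\ge\sum_{k=1}^N\ln\min\{m_k,\tau\}+\ln\Delta_d-\omega(\eta)N-o(N).
\]
Lemma~\ref{lem:sizes}(a) gives $0\le K-d=O(N/\sqrt n)$. Hence $\ln\Delta_d=\ln\Delta_K+o(N)$ by Lemma~\ref{lem:box}(c). Since $X\ge2\eta N$, Lemma~\ref{lem:bregman} loses a factor $O(\delta^{-2})$, with a constant depending only on $\eta$. Letting $\eta\to0$ proves part (i).

\subsection{Proof of Theorem~\ref{thm:size}(ii) (converse)}

Take any code with margin $\delta$. Choose $\epsilon>0$, depending only on $\eta$, such that $1/\epsilon$ is an integer and $\epsilon\le\frac12\eta^3e^{-2/\eta}$. We split the messages three times, and then bound the size of each final group.

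{\bf Step 1 (small classes):} Group the messages by the values of $g_k$ on the classes with $m_k\le\tau$. By \eqref{eq:N}, the number of groups is at most
\begin{align}\label{eq:small}
\prod_{m_k\le\tau}(m_k+1)\le e^{o(N)}\prod_{m_k\le\tau}m_k .
\end{align}
Within a group, these coordinates contribute nothing to \eqref{eq:mono}. If $K=0$, each group thus has one message, and we are done. Otherwise, restrict all vectors to the remaining $K$ coordinates, and put $x=Kp$. Distinct messages in a group satisfy
\begin{align}\label{eq:xg}
x\ge0,\qquad\|x\|_1\le K,\qquad\ip{x-x'}{g'-g}\ge2\delta K .
\end{align}

{\bf Step 2 (a change of variables):} To each message attach the vector $w\in(0,2]^K$ given by
\[
w_k=g_k+e^{-x_k}.
\]
For two messages, the mean value theorem gives $e^{-x'_k}-e^{-x_k}=\sigma_k(x_k-x'_k)$ with $\sigma_k\ge e^{-\max\{x_k,x'_k\}}$. Therefore
\begin{align}\label{eq:minty}
(x_k-x'_k)(g'_k-g_k)=(x_k-x'_k)(w'_k-w_k)-\sigma_k(x_k-x'_k)^2\le\frac{(w'_k-w_k)^2}{4\sigma_k}.
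\end{align}
Partition $(0,2]^K$ into $(2/\epsilon)^K$ cubes of side $\epsilon$, and split each group according to the cube that contains $w$.

{\bf Step 3 (localizing the encoders):} In one of the new groups, fix a reference message with vector $x^0$. For any other message in it, \eqref{eq:xg} and the equality in \eqref{eq:minty} give
\[
\sum_k\sigma_k(x_k-x^0_k)^2\le\epsilon\|x-x^0\|_1\le2\epsilon K .
\]
At most $\eta K$ coordinates have $\max\{x_k,x_k^0\}>2/\eta$. On the others $\sigma_k\ge e^{-2/\eta}$, so at most $2\epsilon Ke^{2/\eta}\eta^{-2}\le\eta K$ of them have $|x_k-x^0_k|\ge\eta$. Let $v\in\bbZ^K$ be the vector $(x-x^0)/\eta$ with each entry rounded toward zero. Then $v$ has at most $2\eta K$ nonzero entries, and $\|v\|_1\le2K/\eta$.

To count such vectors, give the integer $0$ weight $1$ and each integer $j\ne0$ weight $\eta^3e^{-\eta^2|j|}$. Give a vector the product of the weights of its entries. The total weight of $\bbZ^K$ is at most $(1+2\eta)^K$, and each possible $v$ has weight at least $\eta^{6\eta K}e^{-2\eta K}$. So $v$ takes at most $e^{\omega(\eta)K}$ values. Split the group according to $v$. In each final group, any two messages have $|x_k-x'_k|\le2\eta$ for all $k$.

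{\bf Step 4 (a sphere packing):} In a final group, fix a message with vector $x^1$, and let $y_k=x_k^1+2\eta$. Then $\sum_ky_k\le(1+2\eta)K$, and $\sigma_k\ge e^{-y_k}$ for every pair of messages in the group. Put $z_k=\frac12e^{y_k/2}w_k$. By \eqref{eq:xg} and \eqref{eq:minty}, the vectors $z$ are $\rho$-separated with $\rho^2=2\delta K$. They lie in a box with sides $s_k=\frac\epsilon2e^{y_k/2}\ge\epsilon/2$.

Apply Lemma~\ref{lem:box}(b) with $\gamma=\eta\epsilon/2$. Here $\beta=2\delta/\gamma^2\to0$, and
\[
\prod_k(s_k+\gamma)\le(1+\eta)^Ke^{\eta K}\Bigl(\frac{\epsilon\sqrt e}2\Bigr)^K,\qquad V_K(\rho/2)\ge\frac{c_0}{\sqrt K}\Bigl(\frac{\sqrt e}\tau\Bigr)^K .
\]
Since $K\le N$, the group has at most $\Delta_K(\epsilon\tau/2)^Ke^{\omega(\eta)N+o(N)}$ messages.

{\bf Final argument:} Multiply this by the numbers of groups created in Steps 1--3. The powers of $\epsilon/2$ cancel, and we get
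\[
M\le\Delta_K\,\tau^K\,e^{\omega(\eta)N+o(N)}\prod_{m_k\le\tau}m_k=e^{E(n,\delta)+\omega(\eta)N+o(N)}.
\]
Letting $\eta\to0$ proves part (ii).

\subsection{Proof of Corollary~\ref{cor:exp}}

Let $\delta=e^{-2sn}$, so that $\ln\tau=sn+O(1)$. If $P_k$ is the type of $\cT_k$, then $\ln m_k=nH(P_k)+O(\ln n)$ uniformly in $k$. Also $\ln\Delta_K=O(N)$ and $\ln(1/\delta)=O(N)$. Theorem~\ref{thm:size} gives
\[
\ln M^*(n,\delta)=n\sum_{k=1}^N\min\{H(P_k),s\}+O(N\ln n).
\]
The types equidistribute in the simplex, so the first claim follows from \eqref{eq:N}. For the second claim, $s=\ln q$ gives the lower bound. By \eqref{eq:mono}, a code with positive margin has distinct vectors $g$, so $M\le\prod_k(m_k+1)$. This gives the matching upper bound.

\section{Proof Of Theorem~\ref{thm:pair}}\label{sec:pf3}

Put $L=\ln(1+1/\lambda_1)$ and $h=\ln(1+\sqrt{\delta/\lambda_1})$, so that $\Psi=1+\sqrt{\lambda_2}\,L/h$. The symbol $\asymp$ denotes equality up to absolute constant factors.

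We use the following rounding step twice. Suppose that the encoders avoid the singleton classes. Rounding any vectors $g\in[0,1]^N$ down to admissible ones then does not increase the type I error, and it adds at most $1/n$ to the type II error.

\subsection{The case $\lambda_1\ge1/2$}

Let $a=1-\lambda_1=\lambda_2+\delta$. Here $L\asymp1$ and $h\asymp\sqrt\delta$, so $\Psi\asymp\sqrt{a/\delta}$. The converse follows from \eqref{eq:converse}.

For the achievability, let $\delta'=3\delta/a$. If $\delta'\ge1/(8\pi)$, then $\Psi\asymp1$ and one message suffices. Otherwise, take the codes of Sec.~\ref{sec:ach} with margin $\delta'$, and let $\lambda_1'$ be their type I error. Replace each $g$ by $\tilde g$, where
\[
1-\tilde g_k=\frac{a(2-g_k)}{2-\lambda_1'}\in[0,1].
\]
The correct message is now accepted with probability at least $a$. A wrong message is accepted with probability at most
\[
\frac{a(2-\lambda'_1-\delta')}{2-\lambda_1'}\le a-\frac{a\delta'}2=\lambda_2-\frac\delta2 .
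\]
After rounding, the errors are at most $\lambda_1$ and $\lambda_2$ for large $n$. The size of these codes, given by \eqref{eq:ach}, yields $\liminf_n\frac1N\ln M^*(n,\lambda_1,\lambda_2)\ge\frac12\ln\frac a{24\pi\delta}$, as required.

\subsection{The case $\lambda_1<1/2$}

In this case $\Psi\asymp1+L/h$. This is clear if $\lambda_2\ge1/4$. Otherwise $\delta>1/4$, so $e^{4h}\ge1+6\delta/\lambda_1\ge e^L$, and both sides lie between $1$ and $5$.

{\it Converse:} For each message, define
\[
x_k=Np_k+\lambda_1,\qquad y_k=g_k+\lambda_1,\qquad z_k=x_ky_k,\qquad\theta_k=\ln(x_k/y_k).
\]
By \eqref{eq:errors}, $\sum_kz_k\le4\lambda_1N$. For two messages,
\[
(x_k-x'_k)(y'_k-y_k)=2\sqrt{z_kz'_k}\cosh\frac{\theta_k-\theta'_k}2-z_k-z'_k\le(z_k+z'_k)\Bigl(\cosh\frac{\theta_k-\theta'_k}2-1\Bigr).
\]
Also $\cosh(h/2)-1\le\frac12(e^{h/2}-1)^2\le\frac18(e^h-1)^2=\delta/(8\lambda_1)$. If two distinct messages had $|\theta_k-\theta_k'|\le h$ for all $k$, then summing over $k$ and using \eqref{eq:mono} would give $2\delta N\le\delta N$. So the integer vectors $(\lfloor(\theta_k+L)/h\rfloor)_k$ are distinct.

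We have $\theta_k\ge-L$, and Jensen's inequality gives $\sum_k\theta_k\le\sum_k\ln(x_k/\lambda_1)\le NL$. These integer vectors are thus nonnegative, with sum at most $2NL/h$. Hence
\[
M\le\binom{N+\lfloor2NL/h\rfloor}N\le\bigl(e(1+2L/h)\bigr)^N .
\]

{\it Achievability:} We use only the $d=N-q$ classes that are not singletons. Let $J=\lfloor\ln(1/\lambda_1)/(2h)\rfloor$. Some composition class in $\{0,\dots,J\}^d$ has at least $(J+1)^d(d+1)^{-J-1}$ words. An $\ell_1$ ball of radius $2d$ about a word contains at most $2^d\binom{3d}d\le16^d$ words. So we can greedily choose at least $((J+1)/16)^de^{-o(N)}$ words of one composition, with pairwise $\ell_1$ distances at least $2d$.

The sum $W=\sum_ke^{2hc_k}$ is the same for all the chosen words $c$. Assign to $c$ the vectors
\[
p_k=\frac{e^{2hc_k}}W,\qquad g_k=\frac{\lambda_1W}d\,e^{-2hc_k}.
\]
Then $g_k\le\lambda_1e^{2hJ}\le1$ and $\ip pg=\lambda_1$. Let $\xi(j)=e^{2hj}-1-2hj$. By convexity, $\xi(j)\ge\xi(1)\max\{j,0\}$ for all integers $j$. For two distinct chosen words, the entries of $c'-c$ sum to $0$, so the positive entries sum to at least $d$. It follows that
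\[
\ip{p'}g-\lambda_1=\frac{\lambda_1}d\sum_k\xi(c'_k-c_k)\ge\lambda_1\xi(1)>\lambda_1(e^h-1)^2=\delta .
\]
The slack in the strict inequality does not depend on $n$. After rounding, we therefore have an $(n,M,\lambda_1,\lambda_2)$ ID code for large $n$. Finally, $\ln(1/\lambda_1)\ge L/2$, so $J+1\ge\max\{1,L/(4h)\}\asymp\Psi$. This proves Theorem~\ref{thm:pair}.

\section{Conclusion}\label{sec:conclusion}

For fixed $q$ and $2^{Rn^{q-1}}$ messages with $R$ constant, the best margin of an ID code over the permutation channel is asymptotically $4^{-(q-1)!R}$ up to a factor of $8\pi$. When $R=R_n$ tends to infinity more slowly than $n^{1-1/q}$, the factor is $(1+o(1))\pi^{-1}\Delta_N^{2/N}$. Evaluating it is the same problem as finding the exponential rate of the sphere packing density along the dimensions $N$.

Two questions remain. We have not determined the limit of the optimal error at constant $R$, or shown that it exists. As $R\to0$, the logarithmic gap between the bounds of~\cite{alon} and~\cite{lmw} is also left open.

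\appendices
\section{Proof Of Lemma~\ref{lem:sizes}}

(a) Fix the counts of the symbols $3,\dots,q$, which can be done in at most $(n+1)^{q-2}$ ways. The class size is then a constant times $\binom bj$, where $j$ is the count of symbol $1$ and $b\le n$ is the total count of symbols $1$ and $2$. For $b/2\le j<j+s\le b$,
\[
\binom b{j+s}\Big/\binom bj=\prod_{i=0}^{s-1}\Bigl(1-\frac{2j-b+2i+1}{j+i+1}\Bigr)\le\prod_{i=0}^{s-1}e^{-(2i+1)/n}=e^{-s^2/n}.
\]
If both class sizes lie in $[\tau/B,B\tau]$, then $s\le\sqrt{2n\ln B}$. By symmetry about $b/2$, at most $2+2\sqrt{2n\ln B}$ values of $j$ qualify. The total number of classes is $O(n^{q-3/2})=O(N/\sqrt n)$.

(b) Suppose that the most frequent symbol of a type occurs $n-j$ times, so that $n-j\ge n/q$. Its class has size at least $\binom nj\ge2^{\min\{j,n-j\}}$. If this size is at most $\tau<2^{n/q}$, then $j\le\log_2\tau$. There are $q$ choices of the most frequent symbol, and at most $1+\log_2\tau$ choices for each of the other $q-1$ counts.

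\end{document}
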